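# A short proof of global convergence for the regularization continuation method with nonlinear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xiao and Zhang gave a global convergence theorem for their regularization continuation method, with a proof based on five lemmas. This note derives the theorem from one Taylor expansion. When the time step is comparable to the fourth root of the feasibility tolerance, the trial step is a projected gradient step to leading order and passes every acceptance test. Hence the time step never falls below that level, and convergence follows. The argument uses fewer hypotheses than the original and avoids a circular choice of constants in it. Two examples show that the theorem fails if old Hessian information is reused without a safeguard, a shortcut that appears in the original algorithm but not in its convergence proof.

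**Keywords:** continuation method · trust-region method · regularization · equality constraints · global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $m\le n$. Continuation methods solve (1) by following a projected gradient flow [11]. Higham [3] analyzed the trust-region control of the time step for unconstrained problems, and linear constraints were treated in [5, 6]. Luo, Xiao and Zhang [7] extended this approach to nonlinear constraints. Their method uses $f$ as its merit function, as does the feasible SQP method of Wright and Tenny [12]. Its iterates, however, are feasible only up to a tolerance $\epsilon_0$, as in tolerance-tube methods [4].

Theorem 1 of [7] says that, for any $\epsilon>0$ and a suitably small $\epsilon_0$, some iterate has projected gradient of norm at most $\epsilon$ and constraint violation at most $\epsilon_0$. Its proof, the only one known to us, takes five lemmas and about seventy numbered formulas. It establishes a Cauchy-type model decrease, splits the predicted reduction into horizontal and vertical parts, and analyzes a Newton correction with a re-evaluated Jacobian.

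We replace all five lemmas by one expansion of the trial step at the scale $\Delta t\approx\epsilon_0^{1/4}$, which needs none of these three ingredients. The surrounding ideas are not new:

- Bounding the step parameter from below and summing the decreases is the classical trust-region argument [1, 9].
- The use of a two-sided range of time steps, and the final lower bound on the prediction step, come from [7].
- Our estimate of the corrected residual is the usual one for second-order corrections [2].
- The tolerance acts like noise in $f$. Sun and Nocedal [10] likewise keep a trust-region radius large relative to the noise.

Section 2 recalls the method, and Section 3 contains the whole proof. Section 4, which the proof does not use, shows why the reuse shortcuts of [7] must be excluded from the theorem. Section 5 concludes.

## 2 The regularization continuation method

This section describes the iteration analyzed in [7, Section 3]. As in that analysis, derivatives are exact, $\epsilon_0$ is a free parameter, and no stopping rule or iteration limit is imposed.

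Let $A(x)$ be the Jacobian of $c$, and let $\|\cdot\|$ be the Euclidean norm. At the iterate $x_k$ we write

$$g_k=\nabla f(x_k),\quad A_k=A(x_k),\quad A_k^\dagger=A_k^T(A_kA_k^T)^{-1},\quad P_k=I-A_k^\dagger A_k,\quad p_k=P_kg_k .$$

Thus $P_k$ is the orthogonal projector onto the null space of $A_k$. The fixed parameters satisfy

$$\sigma_0,\ \Delta t_0,\ \theta_1>0,\qquad 0<\eta_a,\eta_q<1,\qquad 0<\eta_1<\eta_2<1,\qquad 0<\gamma_2<1<\gamma_1 .$$

Constraint violation is measured in an arbitrary fixed norm $\|\cdot\|_*$ on $\mathbb R^m$. This covers both the maximum norm in the algorithm of [7] and the Euclidean norm that replaces it in the analysis there.

### 2.1 The prediction and correction steps

Given a symmetric matrix $B_k$ and a time step $\Delta t_k$, the prediction step $s_k^p$ is defined by

$$G_k=\frac{\sigma_0}{\Delta t_k}I+B_k,\qquad G_kd_k=-p_k,\qquad s_k^p=\frac{\Delta t_k}{1+\Delta t_k}P_kd_k . \tag{2}$$

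The correction is first computed as

$$s_k^c=-A_k^\dagger\, c(x_k+s_k^p). \tag{3}$$

If $\|c(x_k+s_k^p+s_k^c)\|_*>\epsilon_0$, it is recomputed with $A(x_k+s_k^p)$ in place of $A_k$. The trial step is $s_k=s_k^p+s_k^c$.

### 2.2 The time step control

Put

$$\mathrm{Ared}_k=f(x_k)-f(x_k+s_k),\qquad \mathrm{Pred}_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad \rho_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}.$$

The step is accepted, and $x_{k+1}=x_k+s_k$, if

$$\|c(x_k+s_k)\|_*\le\epsilon_0,\qquad \rho_k\ge\eta_a,\qquad \mathrm{Pred}_k\ge\eta_q\|p_k\|\,\|s_k^p\|,\qquad \|s_k^c\|\le\theta_1\|s_k^p\| . \tag{4}$$

Otherwise, or if one of these quantities is undefined, the step is rejected and $x_{k+1}=x_k$. The last test in (4) appears in the text of [7] but not in its pseudocode, and our proof works with or without it. The next time step is

$$\Delta t_{k+1}=\begin{cases}\gamma_1\Delta t_k,&\text{if $s_k$ is accepted and }\rho_k\ge\eta_2,\\ \Delta t_k,&\text{if $s_k$ is accepted and }\eta_1<\rho_k<\eta_2,\\ \gamma_2\Delta t_k,&\text{otherwise.}\end{cases} \tag{5}$$

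### 2.3 The preconditioning matrices

In the first phase, $B_k$ is a BFGS matrix. It starts from $B_0=I$ and is updated only when the curvature condition holds, so it is positive definite [8]. Once a time step has fallen below $10^{-3}$, the method switches to $B_k=P_k\nabla^2f(x_k)P_k$, which commutes with $P_k$. These are the two cases in the proof of [7, Theorem 1]. We use only the following consequence:

$$\text{for each }k,\qquad G_k\succeq0\quad\text{or}\quad G_kP_k=P_kG_k . \tag{6}$$

## 3 Algorithm Analysis

We keep only part of the hypotheses of [7].

**Assumption 1.** The functions $f$ and $c$ are differentiable, and $\nabla f$ and $A$ are Lipschitz continuous on $\mathbb R^n$ with constants $L_g$ and $L_A$. For every $k$, the matrix $A_k$ has full row rank and

$$\|g_k\|\le M_g,\qquad \|B_k\|\le M_B,\qquad \|A_k^\dagger\|\le M_A .$$

As in [7], these five constants are fixed before $\epsilon_0$ is chosen. By the *data* we mean these constants, the fixed parameters, the norm $\|\cdot\|_*$ and the target accuracy $\epsilon>0$.

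The following lemma gives a range in which the time step cannot be reduced.

**Lemma 1.** *Let Assumption 1 hold, let $\epsilon_0>0$ be sufficiently small in terms of the data, and put $\tau=\epsilon_0^{1/4}$. If*

$$\|p_k\|>\epsilon,\qquad \|c(x_k)\|_*\le\epsilon_0,\qquad \tau\le\Delta t_k\le\tau/\gamma_2,$$

*then $s_k$ is accepted and $\rho_k\ge\eta_2$.*

**Proof.** Write $t=\Delta t_k$, so that

$$\gamma_2^4t^4\le\epsilon_0\le t^4. \tag{7}$$

In particular, $t$ is small when $\epsilon_0$ is small. All constants in the $O(\cdot)$ terms below depend only on the data, and not on $k$ or $\epsilon_0$.

By (2), $\sigma_0d_k=-tp_k-tB_kd_k$. For $tM_B\le\sigma_0/2$ this gives $\|d_k\|\le2tM_g/\sigma_0$, and hence $d_k=-(t/\sigma_0)p_k+O(t^2)$. Since $P_kp_k=p_k$,

$$s_k^p=-\frac{t^2}{\sigma_0}\,p_k+O(t^3). \tag{8}$$

Since $A_ks_k^p=0$, Taylor's formula and (7) give

$$c(x_k+s_k^p)=c(x_k)+O(\|s_k^p\|^2)=O(t^4).$$

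So the correction (3) satisfies $s_k^c=O(t^4)$. It also satisfies $c(x_k+s_k^p)=-A_ks_k^c$, and therefore

$$c(x_k+s_k^p+s_k^c)=\int_0^1\bigl(A(x_k+s_k^p+\xi s_k^c)-A_k\bigr)s_k^c\,d\xi=O(t^2)\,O(t^4)=O(t^6).$$

By (7), the $\|\cdot\|_*$-norm of this vector is at most $\epsilon_0$ for small $t$. Thus the correction is not recomputed, and the first test in (4) holds.

As $s_k^c=O(t^4)$, the expansion (8) holds for $s_k$ too. Both $\mathrm{Ared}_k$ and $\mathrm{Pred}_k$ have the form $-g_k^Ts_k+O(\|s_k\|^2)$, and $g_k^Tp_k=\|p_k\|^2$. Consequently,

$$\text{each of}\quad \mathrm{Ared}_k,\quad \mathrm{Pred}_k,\quad \|p_k\|\,\|s_k^p\|\quad\text{equals}\quad \frac{t^2}{\sigma_0}\|p_k\|^2+O(t^3).$$

Because $\|p_k\|>\epsilon$, the ratio of any two of these numbers is $1+O(t)$, and $\|s_k^c\|/\|s_k^p\|=O(t^2)$. Since $\eta_a,\eta_q,\eta_2<1$, the other tests in (4) and the inequality $\rho_k\ge\eta_2$ hold for small $t$. ∎

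Rule (5) cannot jump downwards over this range, and this gives the convergence theorem.

**Theorem 1.** *For every $\epsilon>0$ there is an $\bar\epsilon>0$, depending only on the data, such that the following holds whenever $0<\epsilon_0\le\bar\epsilon$. Let $\{x_k\}$ be generated by (2)–(5), with the matrices of Section 2.3 or any other symmetric matrices satisfying (6). Suppose that Assumption 1 holds, that $\{f(x_k)\}$ is bounded below, and that $\|c(x_0)\|_*\le\epsilon_0$. Then, for some index $K$,*

$$\|P_Kg_K\|\le\epsilon\qquad\text{and}\qquad\|c(x_K)\|_*\le\epsilon_0 .$$

**Proof.** Choose $\bar\epsilon\le\Delta t_0^4$ so small that Lemma 1 applies, and put $\tau=\epsilon_0^{1/4}$. By (4), every iterate satisfies $\|c(x_k)\|_*\le\epsilon_0$. Suppose that $\|p_k\|>\epsilon$ for all $k$.

We first show by induction that $\Delta t_k\ge\tau$ for all $k$. This holds for $k=0$. If $\Delta t_k>\tau/\gamma_2$, then $\Delta t_{k+1}\ge\gamma_2\Delta t_k>\tau$. If $\tau\le\Delta t_k\le\tau/\gamma_2$, then $\Delta t_{k+1}>\Delta t_k$ by Lemma 1. This completes the induction. Each rejection multiplies the time step by $\gamma_2<1$, so infinitely many steps are accepted.

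Next, every accepted step satisfies $\|p_k\|\le\|G_k\|\,\|P_kd_k\|$. If $G_k$ commutes with $P_k$, this follows from $p_k=-P_kG_kd_k=-G_kP_kd_k$. If $G_k\succeq0$, it follows from

$$\|p_k\|^2=d_k^TG_k^2d_k\le\|G_k\|\,d_k^TG_kd_k=-\|G_k\|\,p_k^TP_kd_k\le\|G_k\|\,\|p_k\|\,\|P_kd_k\| .$$

By (2) and (4), every accepted step therefore gives

$$f(x_k)-f(x_{k+1})\ge\eta_a\eta_q\|p_k\|\,\|s_k^p\|\ge\eta_a\eta_q\,\frac{\tau}{1+\tau}\,\frac{\epsilon^2}{\sigma_0/\tau+M_B}.$$

The right-hand side is a positive constant, and rejected steps leave $f$ unchanged. Hence $f(x_k)\to-\infty$, a contradiction. ∎

**Remark 1.** With $\|\cdot\|_*=\|\cdot\|$, this is the conclusion of [7, Theorem 1], obtained for every small $\epsilon_0$. With the maximum norm it gives $\|c(x_K)\|_\infty\le\epsilon_0$. The Euclidean violation is then at most $\sqrt m\,\epsilon_0$, which can be made as small as desired. We did not use a bound on $\|A(x)\|$, or a bound on $\|A(x)^\dagger\|$ away from the iterates.

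**Remark 2.** Lemmas 3–5 of [7] work on a range $\delta_0\le\Delta t_k\le\delta_v$. The constants chosen there satisfy $\delta_0\le\delta_v\le\delta_c=O(\sqrt{\epsilon_0})$, while the tolerance must satisfy $\epsilon_0\le\delta_{\epsilon_0}\le\epsilon^2\delta_0^4/\sigma_0^2$. Together these conditions require $\epsilon_0=O(\epsilon_0^2)$, which fails for small $\epsilon_0$. The scaling (7) removes this circularity.

**Remark 3.** In the BFGS phase, the pseudocode of [7] keeps the old direction $d_k$ after a rejection. Our proof covers this variant. If $\tau/\gamma_2<10^{-3}$, then Lemma 1 is invoked only after that phase has ended. In the last part of the proof, $G_k$ is replaced by the positive definite matrix $G_j$ that produced the direction. Here $x_j=x_k$, and $\|G_j\|\le\sigma_0/\tau+M_B$ as before.

## 4 Examples on the Reuse of the Hessian

To save work in the second phase, [7] reuses old information whenever $|1-\rho_k|\le\eta_1$. Lines 23–29 of its Algorithm 2 keep the factorization of $G_k$, which can violate (2). Its formula (36) keeps only $B_k$, which can violate (6). The convergence proof in [7] covers neither situation.

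Theorem 1 permits an old $B_k$ as long as (2) and (6) hold, for instance when $G_k\succeq0$ or when the constraints are linear. We now show that, without such a safeguard, either shortcut makes the statement false.

We use the parameters of [7]: $\sigma_0=10^{-5}$, $\Delta t_0=10^{-2}$, $\gamma_1=2$, $\gamma_2=1/2$, $\eta_1=1/4$, $\eta_2=3/4$ and $\eta_a=\eta_q=10^{-6}$. Take $\epsilon=1/2$ and any $\epsilon_0\in(0,1)$. Let $m=1$, $\|\cdot\|_*=|\cdot|$, $x=(u,v,w)$, and

$$f(x)=uv,\qquad H=\nabla^2f,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k},\qquad \mu_k=\frac{\sigma_0}{\Delta t_k}.$$

We prescribe $c$, independently of $\epsilon_0$, near finitely many disjoint compact sets. Each piece has a Lipschitz gradient of norm at least $1$. Smooth cutoffs join the pieces into a function on $\mathbb R^3$ with Lipschitz gradient. The iterates below are bounded and exactly feasible, and $\|B_k\|=1$, so all the hypotheses of [7, Theorem 1] hold.

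Both examples enter the second phase in the same way. Let $x_0=(1,\pm1,0)$, and let $c=w$ near $x_0$. Then $p_0=g_0=\pm x_0$ and $Hg_0=\pm g_0$. While $x_k=x_0$ and $B_k=I$, the predicted point is

$$z_k=x_0-\beta_kg_0,\qquad \beta_k=\frac{\alpha_k}{1+\mu_k},$$

with $\mu_0$ in place of $\mu_k$ if the direction is kept as in Remark 3.

For $k=0,\dots,3$, let $c=w+1$ near $z_k$ and $c=w+2$ near $z_k-e_3$. Both corrections then equal $-e_3$, and $c=1$ at the trial point. These four steps are rejected, with $\mathrm{Pred}_k<0<\mathrm{Ared}_k$. Hence $x_4=x_0$, $\Delta t_4<10^{-3}$, $\mu_4=0.016$ and $B_4=P_4HP_4=H$. From then on the model is exact, so $\rho_k=1$ and the reuse rule always applies.

**Example 1 (keeping the factorization).** Take the minus sign, and let $c=w$ near the whole segment from $x_0$ to the origin. If $k\ge4$ and $x_k=x_0$, then $d_k=-G_4^{-1}g_0=g_0/(1-\mu_4)$. Thus $s_k=\beta g_0$ with $0<\beta<1$, and

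$$\mathrm{Pred}_k=-2\beta+\beta^2<0 .$$

The step is rejected, but the factorization is kept. Hence $x_k=x_0$ and $\|p_k\|=\sqrt2$ for all $k$. The same happens if the model uses $G_4$ instead of $H$, since then $\mathrm{Pred}_k=-2\beta+(1-\mu_4)\beta^2<0$ and $|1-\rho_k|\le\mu_4<\eta_1$.

**Example 2 (keeping only $B_k$).** Take the plus sign, solve (2) at every iteration, and put $x_5=(1-\beta_4)x_0$. For $k\ge5$, define $\Delta t_k=2^{k-4}\Delta t_4$ and

$$a_k=(1,\mu_k,0),\qquad r_k=v_k+\mu_ku_k,\qquad h_k=\frac{\alpha_k\mu_kr_k}{(1+\mu_k^2)^2},\qquad x_{k+1}=x_k-h_ka_k .$$

Since $\beta_4<10^{-3}$ and $\sum_{k\ge5}\mu_k=0.016$, induction gives $u_k,v_k\in[0.9,1]$ and $\alpha_4\mu_k/2\le h_k\le2\mu_k$. We now choose $c$ so that the method generates these points. For $k\ge5$ and $0\le\xi\le1$, set

$$\varphi(u_{k+1}+\xi h_k)=v_{k+1}+\mu_kh_k\bigl(\xi-\tfrac12\xi(1-\xi)^2\bigr).$$

Then $\varphi(u_k)=v_k$, $\varphi'(u_k)=\mu_k$, and $|\varphi''|\le2\mu_k/h_k\le4/\alpha_4$ on each piece. So $\varphi$ extends to $\mathbb R$ with a Lipschitz derivative. Let $c=v-\varphi(u)$ near the closure of $\{x_k:k\ge5\}$. This set lies in the plane $w=0$ and meets the diagonal $u=v$ only at $x_5$, so it avoids the points used earlier.

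Step 4 reaches the feasible point $x_5$, with $\mathrm{Pred}_4=2\beta_4-\beta_4^2\ge\frac12\|p_4\|\,\|s_4^p\|$. It is accepted, and the time step doubles. For $k\ge5$, the null space of $A_k$ is spanned by $a_k$ and $e_3$, and $G_ke_2=a_k$. Therefore

$$p_k=\frac{r_k}{1+\mu_k^2}\,a_k,\qquad d_k=-\frac{r_k}{1+\mu_k^2}\,e_2,\qquad s_k^p=-h_ka_k,\qquad s_k^c=0,$$

and

$$\mathrm{Pred}_k=h_kr_k-\mu_kh_k^2\ge\tfrac12h_kr_k=\tfrac12\|p_k\|\,\|s_k^p\| .$$

Each of these steps is accepted and doubles the time step, as required. Nevertheless, $\|p_k\|>0.8>\epsilon$ for every $k$.

## 5 Conclusions

The convergence of the regularization continuation method rests on a comparison of three orders of magnitude. At a time step $t\approx\epsilon_0^{1/4}$, the prediction has size $t^2$, the correction is $O(t^4)$, and the remaining constraint violation is $O(t^6)$. Such a step is accepted and the time step grows, unless the projected gradient is already small. This proves the theorem of [7] for the iteration analyzed there, under weaker hypotheses. An implementation that reuses old Hessians retains the guarantee if it enforces (2) and (6), and Section 4 shows that it can lose the guarantee otherwise.
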